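# Sharp growth conditions for inverse moments of sample autocovariance matrices based on detrended time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $k_n$-dimensional sample autocovariance matrix of the least squares residuals in a regression with $n$ observations and a nonrandom design of rank at most $r_n\le n/2$. The errors may be serially dependent. They are assumed to satisfy a small-ball condition and to have a fractional moment of at most polynomial growth. We prove that every inverse moment of the smallest eigenvalue stays bounded, uniformly in the design, if $k_n(r_n+\log k_n)=O(n)$. This condition is necessary when the errors are Gaussian white noise. Suppose in addition that the errors form a linear process with fourth moments, memory parameter $0<d<1/2$ and spectral density bounded away from zero. Then the inverse of the matrix is consistent in all moments if $k_n=O(n^\theta)$ with $\theta<1-2d$ and $k_nr_n=o(n^{1-2d})$, and the exponent $1-2d$ cannot be raised. Applications are given to finite predictor coefficients and to trends selected from the data.

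AMS 2000 subject classifications: Primary 62M10; secondary 15A09, 15A52

KEY WORDS: Inverse moment bounds; Sample autocovariance matrix; Detrended time series; Long memory; Small-ball probability; Complex demodulation.

## 1 INTRODUCTION

Suppose that the data follow the regression model
$$y_t=\mathbf x_t'\boldsymbol\beta+z_t,\qquad t=1,\dots,n,\tag{1.1}$$
with nonrandom regressors $\mathbf x_t$ and serially dependent errors $\mathbf z=(z_1,\dots,z_n)'$. Let $\mathcal X$ be the column space of the design $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)'$, and let $M$ be the orthogonal projection onto $\mathcal X$. The detrended series is $\hat{\mathbf z}=(I-M)\mathbf y=(I-M)\mathbf z$. Its sample autocovariance matrix of dimension $k$ is
$$\hat R(k)=\frac1n\sum_{t=k}^n\hat{\mathbf z}_t(k)\hat{\mathbf z}_t'(k),\qquad \hat{\mathbf z}_t(k)=(\hat z_t,\dots,\hat z_{t-k+1})'.\tag{1.2}$$
We ask how fast $k=k_n$ and the rank of $\mathbf X$ may grow if
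$$E\{\lambda_{\min}^{-q}(\hat R(k_n))\}=O(1)\quad\text{as }n\to\infty\tag{1.3}$$
is to hold for every $q>0$. Bounds of this type are needed to control the mean squared errors of least squares autoregressive estimators and predictors.

In the absence of a trend, (1.3) was proved for fixed $k$ by Fuller and Hasza (1981), and under more general models by Bhansali and Papangelou (1991), Findley and Wei (2002) and Chan and Ing (2011). Huang, Ing and Yu (2023) treat conditionally heteroscedastic innovations, again for fixed $k$. Growing dimensions were considered by Ing and Wei (2003) under short memory and by Godet (2007) under long memory, in both cases below $n^{1/2}$. For independent sub-Gaussian observations, concentration inequalities reach dimensions within logarithmic factors of $n$; see Djehiche, Mazhar and Rojas (2021). They do not control inverse moments. In the other direction, Onatski and Kargin (2024) showed that the smallest eigenvalue tends to zero for Gaussian white noise when $k$ is proportional to $n$.

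The closest earlier work is Cheng, Ing and Yu (2015), hereafter CIY, who established (1.3) for detrended series. Their Theorem 2 concerns a linear process with memory parameter $d$ and moments of all orders, and requires $k_n\asymp n^\theta$ with $\theta<\min\{1/2,1-2d\}$. With finitely many moments, the range of $\theta$ is halved and $q$ is restricted. The number of regressors is fixed, and the design must satisfy their condition (C2). The errors must also satisfy a conditional smoothness condition, (C1), whose verification for non-Gaussian processes they leave open.

In this paper we show that, for designs of rank at most $r_n\le n/2$, the correct growth condition is
$$k_n(r_n+\log k_n)=O(n).\tag{1.4}$$
Our assumptions are a small-ball condition, (B1), and a weak growth condition, (B2). Under them, (1.4) implies (1.3) for all $q$, uniformly in the design. For Gaussian white noise, this uniform bound fails for every $q$ when (1.4) does. Thus, with a fixed number of arbitrary regressors, $k_n$ may be of order $n/\log n$ however strong the memory is. Conditions (B1) and (B2) follow from the assumptions of CIY. They also hold for many processes with a unit root or infinite variance. We further extend the second conclusion of CIY's Theorem 2, the moment consistency of $\hat R^{-1}(k_n)$, to every $\theta<1-2d$ and every $q$ under fourth moments. This range of exponents is optimal.

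The earlier proofs combine a covering argument with a comparison of $\hat R(k)$ with its expectation, and the comparison is what restricts the dimension. Our proof of (1.3) makes no such comparison. We show that a filter of length $k$ which nearly annihilates the series yields, in one of $k$ frequency bands, a much shorter filter which nearly annihilates the demodulated and subsampled series. Under (1.4) the short filter can be taken to have bounded length, so a covering argument costs little. The projection $I-M$ merely removes at most $r_n$ dimensions from each small-ball estimate.

Section 2 gives the assumptions, the upper bound (Theorem 1), its sharpness (Theorem 2) and the consistency result (Theorem 3). Section 3 contains two applications. The reduction to a short filter and the verification of (B1) are proved in the Appendix.

## 2 Inverse moment bounds

We write $\|\cdot\|$ for the Euclidean or spectral norm, $P_V$ for the orthogonal projection onto $V$, and $\succeq$ for the positive semidefinite order. The letter $C$ denotes constants that depend neither on $n$ nor on the design. When $\{z_t\}$ is weakly stationary, $R(k)$ is the covariance matrix of $(z_t,\dots,z_{t-k+1})'$. Our assumptions involve constants $K\ge1$, $\alpha>0$ and $0<\delta\le1$ that do not depend on $n$.

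**(B1).** For every subspace $V\subset\mathbb R^n$ of dimension $m\ge1$, every $\mathbf a\in\mathbb R^n$ and every $u>0$,
$$P\big(\|P_V(\mathbf z-\mathbf a)\|\le u\sqrt m\big)\le(Ku)^{\alpha m}.$$

**(B2).** $E\|\mathbf z\|^\delta\le Kn^K$.

**Proposition 1.** *Condition* (B1) *holds in each of the following cases.*

(a) *$\mathbf z=\sum_s\mathbf b_s\varepsilon_s$ is an almost surely convergent series with nonrandom $\mathbf b_s\in\mathbb R^n$ and independent $\varepsilon_s$. There are positive constants $c,K_0,\alpha_0$, free of $n$, such that for all $\mathbf w\in\mathbb R^n$ and $u>0$,*
$$\sum_s(\mathbf b_s'\mathbf w)^2\ge c\|\mathbf w\|^2,\qquad \sup_{s,x}P(|\varepsilon_s-x|\le u)\le(K_0u)^{\alpha_0}.$$

(b) *$\{z_t\}$ is weakly stationary with mean zero, satisfies* (C1) *of CIY, and has $\inf_n\lambda_{\min}(R(n))>0$.*

The proof, with a statement of (C1), is in the Appendix. The eigenvalue condition in (b) is the form in which CIY use their spectral condition (C3); see their (2.28).

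**Remark 1.** Case (a) covers linear processes whose transfer function is bounded away from zero and whose independent innovations have uniformly bounded densities. It also covers fractional integration of any order $d\ge0$ of such innovations, started from zero. Indeed, the inverse filter then has summable coefficients. Condition (B2) holds as soon as $E|z_t|^\delta$ grows at most polynomially in $t$. We have not verified (B1) for GARCH innovations, so the fixed-dimension results of Huang, Ing and Yu (2023) are not contained in ours.

For $\boldsymbol\xi\in\mathbb C^N$ and $1\le g\le N$, let $H_g(\boldsymbol\xi)$ be the matrix with rows $(\xi_t,\dots,\xi_{t-g+1})$, $g\le t\le N$, and put
$$s_g(\boldsymbol\xi)=N^{-1/2}\min\{\|H_g(\boldsymbol\xi)\boldsymbol\phi\|:\boldsymbol\phi\in\mathbb C^g,\ \|\boldsymbol\phi\|=1\}.$$
Then $\lambda_{\min}(\hat R(k))=s_k^2(\hat{\mathbf z})$ and $\|H_g(\boldsymbol\xi)\|\le\sqrt g\,\|\boldsymbol\xi\|$. We call a nonrandom complex $N\times n$ matrix $\Gamma$ *regular* if $\|\mathbf a\|/4\le\|\Gamma^*\mathbf a\|\le2\|\mathbf a\|$ for all $\mathbf a\in\mathbb C^N$.

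The first lemma is a covering bound in the spirit of Findley and Wei (2002) and Ing and Wei (2003). It is effective when the filter is short.

**Lemma 1.** *Assume* (B1), *and set $\Lambda=16\{7+\log(23K)\}+28/\alpha$. Let $\Gamma$ be a regular $N\times n$ matrix. If $1\le g\le N/\Lambda$, $\operatorname{rank}\mathbf X\le N/2$ and $S\ge N/16$, then*
$$P\big\{\|\hat{\mathbf z}\|\le e^S,\ s_g(\Gamma\hat{\mathbf z})\le e^{-\Lambda gS/N}\big\}\le e^{-S}.\tag{2.1}$$

*Proof.* Fix a unit vector $\boldsymbol\phi=(\phi_0,\dots,\phi_{g-1})'$, put $N'=N-g+1$, and define the $N'\times N$ matrix $T_\phi$ by $T_\phi\boldsymbol\xi=H_g(\boldsymbol\xi)\boldsymbol\phi$. Then $T_\phi T_\phi^*$ is the covariance matrix of $N'$ consecutive values of a moving average with coefficients $\phi_j$ and unit noise variance. Its trace is $N'$.

Its determinant is a product of $N'$ prediction error variances. By the Kolmogorov–Szegő formula, each of them is at least $\mathcal M^2$, where
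$$\log\mathcal M=\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big|\sum_j\phi_je^{-ij\theta}\Big|\,d\theta .$$
The formulas of Jensen and Vieta give $1\le\sum_j|\phi_j|\le2^{g-1}\mathcal M$. Hence the determinant is at least $4^{-gN'}$.

Suppose that exactly $l$ eigenvalues of $T_\phi T_\phi^*$ are smaller than $e^{-14g}$. By the arithmetic–geometric mean inequality, the product of the others is at most $e^l$. So $4^{-gN'}\le e^{-13gl}$, which gives $l\le N'/8$. Since $N'\ge7N/8$ and $\Gamma$ is regular, the matrix $Q=(T_\phi\Gamma)^*T_\phi\Gamma$ has at least $3N/4$ eigenvalues that are at least $e^{-14g}/16$.

As $\operatorname{Re}Q=(Q+\bar Q)/2\succeq Q/2$, the real symmetric matrix $\operatorname{Re}Q$ has at least $3N/4$ eigenvalues that are at least $e^{-14g}/32$. Let $V_\phi$ be the intersection of $\mathcal X^\perp$ with the real span of the corresponding eigenvectors. Its dimension $m$ is at least $N/4$, and $P_{V_\phi}\hat{\mathbf z}=P_{V_\phi}\mathbf z$. Therefore
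$$\|T_\phi\Gamma\hat{\mathbf z}\|^2=\hat{\mathbf z}'(\operatorname{Re}Q)\hat{\mathbf z}\ge e^{-14g}\|P_{V_\phi}\mathbf z\|^2/32 .$$

Put $u=e^{-\Lambda gS/N}$, so that $u\ge e^{-S}$. Since $16S/N\ge1$, the choice of $\Lambda$ gives $\log(23Ke^{7g}u)\le-28gS/(\alpha N)$. Thus (B1) yields
$$P\big(\|T_\phi\Gamma\hat{\mathbf z}\|\le2u\sqrt N\big)\le(23Ke^{7g}u)^{\alpha m}\le e^{-7gS}.\tag{2.2}$$

The unit sphere of $\mathbb C^g$ has a net of mesh $ue^{-S}/2$ with at most $(6e^{2S})^{2g}\le e^{6gS}$ points; here we use $S\ge\Lambda/16\ge7$. On the event in (2.1), $\|H_g(\Gamma\hat{\mathbf z})\|\le2\sqrt Ne^S$, so the event in (2.2) occurs for some point of the net. The union bound gives $e^{-gS}\le e^{-S}$. □

The second lemma is deterministic and is the key step. It replaces the pair $(n,k)$ by a pair of order $(n/\ell,k/\ell)$, at a cost that depends on $k/\ell$ only. Its proof is in the Appendix.

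**Lemma 2.** *There is an absolute constant $C_1>0$ with the following property. Let $2\le\ell\le k\le n/400$ be integers, and put*
$$D=k/\ell,\qquad N=\lfloor n/(4\ell)\rfloor,\qquad g=\lceil41D\rceil .$$
*Then there are regular $N\times n$ matrices $\Gamma_1,\dots,\Gamma_k$ such that, for all $\boldsymbol\xi\in\mathbb C^n$,*
$$\min_{1\le j\le k}s_g(\Gamma_j\boldsymbol\xi)\le e^{C_1D}\big\{s_k(\boldsymbol\xi)+\sqrt k\,e^{-N/4}\|\boldsymbol\xi\|\big\}.\tag{2.3}$$

We can now prove the main result.

**Theorem 1.** *Assume* (1.1), (B1) *and* (B2). *There are positive constants $c_0$ and $C_0$, depending only on $K,\alpha,\delta$, such that the following holds whenever $1\le k\le c_0n$ and $\operatorname{rank}\mathbf X\le r\le n/2$. For every $h\ge0$,*
$$P\Big\{\lambda_{\min}(\hat R(k))\le\exp\Big(-C_0\Big[1+\frac{k(r+\log n+h)}n\Big]\Big)\Big\}\le e^{-h}.\tag{2.4}$$
*Moreover, for $0<q\le n/(2C_0k)$,*
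$$E\{\lambda_{\min}^{-q}(\hat R(k))\}\le2\exp\Big(qC_0\Big[1+\frac{k(r+\log n)}n\Big]\Big).\tag{2.5}$$

*Proof.* Put
$$A=16K/\delta,\quad C_2=C_1+3\Lambda+1,\quad c_0=1/(336C_2),\quad T=A(r+\log n+h+n/k).$$
We claim that
$$P\big\{\|\hat{\mathbf z}\|\le e^{T/16},\ s_k(\hat{\mathbf z})\le e^{-16C_2kT/n}\big\}\le ke^{-T/16}.\tag{2.6}$$
If $T>n/16$, this follows from Lemma 1 with $\Gamma=I_n$, $g=k$ and $S=T$.

Suppose that $T\le n/16$, and take $\ell=\lfloor n/(8T)\rfloor$. Then $2\le\ell\le k$ and $\ell\ge n/(16T)$. The quantities in Lemma 2 satisfy
$$N\ge T,\qquad 1\le D\le16kT/n,\qquad D\le8kN/n\le8c_0N,\qquad g\le42D .$$
It follows that $r\le N/2$, $\sqrt k\le e^{N/16}$, $g\le N/\Lambda$ and $C_2D\le N/8$.

On the event in (2.6), we therefore have $\|\hat{\mathbf z}\|\le e^{N/16}$, $s_k(\hat{\mathbf z})\le e^{-C_2D}$ and
$$\sqrt k\,e^{-N/4}\|\hat{\mathbf z}\|\le e^{-N/8}\le e^{-C_2D}.$$
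Lemma 2 then gives
$$\min_js_g(\Gamma_j\hat{\mathbf z})\le2e^{-(3\Lambda+1)D}\le e^{-\Lambda g/16}.$$
Applying Lemma 1 to each $\Gamma_j$ with $S=N/16$, we bound the probability of the event by $ke^{-N/16}\le ke^{-T/16}$. This proves (2.6).

Since $\|\hat{\mathbf z}\|\le\|\mathbf z\|$, condition (B2) gives $P(\|\hat{\mathbf z}\|>e^{T/16})\le Kn^Ke^{-\delta T/16}$. Also, $\delta T/16\ge K(\log n+h+1)$. Hence
$$P\big\{s_k(\hat{\mathbf z})\le e^{-16C_2kT/n}\big\}\le(K+1)n^Ke^{-\delta T/16}\le e^{-h},$$
which is (2.4) with $C_0=32AC_2$.

Finally, (2.4) says that
$$-\log\lambda_{\min}(\hat R(k))\le C_0[1+k(r+\log n)/n]+C_0kW/n$$
for a random variable $W\ge0$ with $P(W\ge h)\le e^{-h}$. Since $Ee^{W/2}\le2$, (2.5) follows. □

**Remark 2.** The proof uses only that $\hat{\mathbf z}-\mathbf z\in\mathcal X$ and that $\hat{\mathbf z}$ satisfies (B2). So Theorem 1 applies to any estimator of $\boldsymbol\beta$ whose residuals satisfy (B2). By Proposition 1(b), it also replaces the bound $O(k_n^{q+\iota})$ in Theorem 1 of CIY by $O(1)$, without their conditions (2.1) and (C2).

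The next theorem shows that both terms in (1.4) are needed.

**Theorem 2.** *Assume* (1.1), *and let $1\le k=k_n\le n$ and $0\le r=r_n\le n/2$.*

(i) *If $E\|\mathbf z\|^2\le\gamma n$, there is a design of rank at most $r$ such that, for all $q>0$,*
$$E\{\lambda_{\min}^{-q}(\hat R(k))\}\ge\gamma^{-q}\exp\{q[kr/(18n)-2]\}.$$

(ii) *If the $z_t$ are independent $N(0,1)$ variables, $\mathbf X=0$ and $k_n\log k_n/n\to\infty$, then $\lambda_{\min}(\hat R(k_n))\to0$ in probability.*

(iii) *Under* (B1) *and* (B2), *condition* (1.4) *implies that, for every $q>0$,*
$$\sup_{\operatorname{rank}\mathbf X\le r_n}E\{\lambda_{\min}^{-q}(\hat R(k_n))\}=O(1).\tag{2.7}$$
*Conversely, if the $z_t$ are independent $N(0,1)$ variables and* (2.7) *holds for one $q>0$, then* (1.4) *holds.*

*Proof.* Following Onatski and Kargin (2024), we bound the smallest eigenvalue by a smoothed periodogram. For $j\in\mathbb Z/n\mathbb Z$, let $|j|$ be the distance to $0$, $\theta_j=2\pi j/n$ and $I_j(\boldsymbol\xi)=n^{-1}|\sum_t\xi_te^{-it\theta_j}|^2$.

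Given an integer $1\le a\le k$, put $L=\lfloor k/a\rfloor$ and $J=\lfloor4an/k\rfloor$. Define $\mathbf v\in\mathbb R^k$ by
$$\sum_lv_le^{-il\theta}=\psi^a(\theta),\qquad \psi(\theta)=L^{-1}\sum_{l=0}^{L-1}e^{-il\theta}.$$
The entries of $\mathbf v$ sum to one and at most $aL$ are nonzero, so $\|\mathbf v\|^2\ge1/(aL)$. By Parseval's identity, the weights $\pi_j=|\psi(\theta_j)|^{2a}/(n\|\mathbf v\|^2)$ sum to one, and $n^{-1}\sum_j|\psi(\theta_j)|^2=1/L$. For $|j|>J$ we have $|\psi(\theta_j)|\le n/(2L|j|)\le1/e$. Hence
$$\sum_{|j|>J}\pi_j\le ae^{-2(a-1)}\le e^{1-a}.\tag{2.8}$$
Apply $H_k(\hat{\mathbf z})$ to the vector $(v_le^{il\theta_{j_0}})_l$. The result is a part of the circular convolution of this vector with $\hat{\mathbf z}$. Thus, for every $j_0$,
$$\lambda_{\min}(\hat R(k))\le\sum_j\pi_{j-j_0}I_j(\hat{\mathbf z}).\tag{2.9}$$

(i) Let $a=\lfloor kr/(18n)\rfloor$. If $a=0$, take $\mathbf X=0$, for which $E\lambda_{\min}(\hat R(k))\le\gamma$. Otherwise use the regressors $\cos(t\theta_j)$ and $\sin(t\theta_j)$ with $|j-j_0|\le J$. Their number is at most $4J+2\le18an/k\le r$. For this design $I_j(\hat{\mathbf z})=0$ when $|j-j_0|\le J$, and $I_j(\hat{\mathbf z})\le I_j(\mathbf z)$ for all $j$.

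Take expectations in (2.9) and average over $j_0$. By (2.8) and $\sum_jEI_j(\mathbf z)\le\gamma n$, some $j_0$ gives $E\lambda_{\min}(\hat R(k))\le\gamma e^{1-a}$. In both cases Jensen's inequality completes the proof.

(ii) Fix $a$. The ordinates $I_j(\mathbf z)$, $1\le j<n/2$, are independent standard exponential variables. For large $n$ they contain at least $k/(20a)$ disjoint blocks of $2J+1$ consecutive ordinates. Call a block *low* if all its ordinates are at most $e^{-a}$. Since $J=o(\log k)$, a block is low with probability at least $(e^{-a}/2)^{2J+1}=k^{-o(1)}$. So a low block exists with probability tending to one.

Condition on the first low block being centred at $j_0$. Each earlier block is then conditioned on an event of probability at least $1/2$, so every ordinate has conditional mean at most $2$. By (2.8) and (2.9), the conditional mean of $\lambda_{\min}(\hat R(k))$ is at most $e^{-a}+2e^{1-a}$. As $a$ is arbitrary, (ii) follows.

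(iii) Condition (1.4) implies $k_n\log n=O(n)$, as one sees by treating $k_n\le\sqrt n$ and $k_n>\sqrt n$ separately. Thus $k_n=o(n)$, and (2.5) gives (2.7). If (1.4) fails, then either $k_nr_n/n\to\infty$ or $k_n\log k_n/n\to\infty$ along a subsequence. The argument for (i) or (ii) applies along it. □

**Remark 3.** Suppose that (B1) holds and the errors have bounded second moments. For $\log n\le r\le n/2$ and $k,q$ as in Theorem 1, the worst-case value of $q^{-1}\log E\lambda_{\min}^{-q}(\hat R(k))$ lies between $kr/(18n)-C$ and $Ckr/n+C+q^{-1}\log2$. So the dependence on $r$ in (2.5) has the right order even when (1.4) fails. For the term $\log n$, we claim only that it gives the right threshold for boundedness.

We turn to consistency. Theorem 1 supplies uniform integrability, so it is enough to prove convergence in probability.

**Theorem 3.** *Assume* (1.1) *and* (B1). *Let $z_t=\sum_{j\ge0}b_j\varepsilon_{t-j}$, where the $\varepsilon_t$ are independent, with mean zero, a common variance and $\sup_tE\varepsilon_t^4<\infty$. Suppose that $b_j=O(j^{d-1})$ for some $0<d<1/2$, and that $\inf_n\lambda_{\min}(R(n))>0$. If*
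$$k_n=O(n^\theta)\ \text{ for some }\theta<1-2d,\qquad k_nr_n=o(n^{1-2d}),\tag{2.10}$$
*then for every $q>0$,*
$$\sup_{\operatorname{rank}\mathbf X\le r_n}E\|\hat R^{-1}(k_n)-R^{-1}(k_n)\|^q=o(1).\tag{2.11}$$

*Proof.* Let $Z=\sum_iZ_i$ be a finite sum of independent, mean zero, $n_1\times n_2$ matrices. For $p=2$ and $p=4$,
$$(E\|Z\|^p)^{1/p}\le C\log(n_1+n_2)\Big\{\|EZZ'\|^{1/2}+\|EZ'Z\|^{1/2}+\Big(\sum_iE\|Z_i\|^p\Big)^{1/p}\Big\}.\tag{2.12}$$
For $p=2$ this follows from Theorem I of Tropp (2016). For $p=4$, combine that case with the Hoffmann-Jørgensen inequality
$$(E\|Z\|^4)^{1/4}\le C\{E\|Z\|+(E\max_i\|Z_i\|^4)^{1/4}\};$$
see Ledoux and Talagrand (1991, Theorem 6.20).

Fix any sequence of designs with ranks at most $r_n$. Write $k=k_n$, $R=R(k)$ and $Y(\boldsymbol\xi)=n^{-1/2}H_k(\boldsymbol\xi)R^{-1/2}$. Choose $\theta/(1-2d)<\theta'<1$ and put $m=\lceil n^{\theta'}\rceil$. Then $\rho:=km^{2d-1}\to0$, and $k\le m$ for large $n$.

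Let $\tilde z_t=\sum_{j=0}^mb_j\varepsilon_{t-j}$, so that $E(z_t-\tilde z_t)^2\le Cm^{2d-1}$. The autocovariance of $z_t$ at lag $l$ is $O(l^{2d-1})$. Hence $\|R(n)\|\le Cn^{2d}$ and $E\|M\mathbf z\|^2\le Cr_nn^{2d}$. It follows that
$$E\|Y(\hat{\mathbf z})-Y(\tilde{\mathbf z})\|^2\le C(kr_nn^{2d-1}+\rho)\to0.\tag{2.13}$$
Likewise $E\|R^{-1/2}\{\mathbf z_t(k)-\tilde{\mathbf z}_t(k)\}\|^2\le C\rho$, where the lag vectors are defined as in (1.2). Since $R^{-1/2}\mathbf z_t(k)$ has identity covariance matrix, we get $\|EY'(\tilde{\mathbf z})Y(\tilde{\mathbf z})-I\|\to0$.

Split the rows of $m^{-1/2}H_k(\tilde{\mathbf z})R^{-1/2}$ into consecutive blocks $Y_i$ of $m$ rows, the last possibly shorter. There are at most $2n/m$ blocks, and $Y'(\tilde{\mathbf z})Y(\tilde{\mathbf z})=(m/n)\sum_iY_i'Y_i$. Each block depends on at most $3m$ consecutive innovations. Blocks whose indices are congruent modulo $3$ are independent.

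Write $Y_i=\sum_s\varepsilon_sm^{-1/2}B_sR^{-1/2}$, where $B_s$ is a Toeplitz matrix with $k$ columns formed from $b_0,\dots,b_m$. Then
$$\|B_s\|\le\sum_{j\le m}|b_j|\le Cm^d,\qquad \|B_s\|^2\le k\sum_jb_j^2\le Ck .$$
So the fourth moments of the norms of the summands add up to at most $C\rho$. In addition, $\|EY_i'Y_i\|\le C$. The matrix $EY_iY_i'$ is dominated by $Ck/m$ times an autocovariance matrix of $\tilde z_t$, whose norm is at most $Cm^{2d}$. Hence $\|EY_iY_i'\|\le C\rho$.

By (2.12) with $p=4$, we obtain $E\|Y_i\|^4\le C\log^4n$. Now apply (2.12) with $p=2$ to the matrices $Y_i'Y_i-EY_i'Y_i$ in each residue class. This gives
$$E\|Y'(\tilde{\mathbf z})Y(\tilde{\mathbf z})-EY'(\tilde{\mathbf z})Y(\tilde{\mathbf z})\|^2\le C(m/n)\log^6n\to0 .$$
Together with (2.13), it shows that $\|R^{-1/2}\hat R(k)R^{-1/2}-I\|\to0$ in probability. Since $\|R^{-1}\|\le C$, also $\|\hat R^{-1}(k)-R^{-1}\|\to0$ in probability. Conditions (B2) and (1.4) hold, so by Theorem 1 all moments of this norm are eventually bounded. This proves (2.11). □

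By Proposition 1(b), Theorems 1 and 3 contain both conclusions of Theorem 2 of CIY.

**Remark 4.** The exponent in (2.10) cannot be raised, even with one regressor. Let $z_t$ be Gaussian ARFIMA$(0,d,0)$, let $x_t$ be the indicator that $t$ is even, and take $k\asymp n^\theta$ with $1-2d<\theta<1$. Then $\hat z_t=z_t-\bar zx_t$, where $\bar z$ is the mean over even times. It is Gaussian with variance of order $n^{2d-1}$, so $\sqrt k|\bar z|\to\infty$ in probability.

Let $\mathbf e\in\mathbb R^{n-k+1}$ and $\mathbf v\in\mathbb R^k$ be the unit vectors proportional to $((-1)^t)_{t=k}^n$ and $((-1)^j)_{j=0}^{k-1}$. Put $\mathbf w=n^{-1/2}H_k'(\hat{\mathbf z})\mathbf e$. The spectral density is bounded near $\pi$, so an alternating sum of $L$ consecutive errors has variance $O(L)$. This gives $\mathbf v'R(k)\mathbf v=O(1)$ and
$$\mathbf w=-\tfrac12\sqrt k\,\bar z\,\{\mathbf v+o(1)\}+o_p(1),$$
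with remainders measured in norm. Hence $\mathbf w_0=\mathbf w/\|\mathbf w\|$ is within $o_p(1)$ of $\pm\mathbf v$.

Since $\hat R(k)\succeq\mathbf w\mathbf w'$, we have $\mathbf w_0'\hat R^{-1}(k)\mathbf w_0\le\|\mathbf w\|^{-2}\to0$ in probability. On the other hand, $\mathbf w_0'R^{-1}(k)\mathbf w_0\ge\{\mathbf v'R(k)\mathbf v\}^{-1}+o_p(1)$. Thus (2.11) fails, although (1.3) holds. Long memory limits the consistency of the inverse, but not its boundedness.

## 3 Applications

### 3.1 Estimation of the finite predictor coefficients

Let $\mathbf a(k)$ minimize $E\{z_{t+1}+\mathbf c'\mathbf z_t(k)\}^2$ over $\mathbf c\in\mathbb R^k$. Let $\hat{\mathbf a}(k)$ minimize $\sum_{t=k}^{n-1}\{\hat z_{t+1}+\mathbf c'\hat{\mathbf z}_t(k)\}^2$.

**Theorem 4.** *Assume the conditions of Theorem 3, and let $\sup_tE|\varepsilon_t|^{q_1}<\infty$ for some $q_1\ge4$. Then for $0<q<q_1$,*
$$\sup_{\operatorname{rank}\mathbf X\le r_n}E\|\hat{\mathbf a}(k_n)-\mathbf a(k_n)\|^q=o(1).$$

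*Proof.* Write $\hat R=\hat R(k_n+1)$ and $R=R(k_n+1)$, and let $\mathbf e_1$ be the first coordinate vector. The vector $\hat{\mathbf c}=(1,\hat{\mathbf a}'(k_n))'$ equals $\hat R^{-1}\mathbf e_1/(\mathbf e_1'\hat R^{-1}\mathbf e_1)$. The same formula with $R$ gives $(1,\mathbf a'(k_n))'$. Since $\|R^{-1}\|\le C$ and $\mathbf e_1'R^{-1}\mathbf e_1\ge1/Ez_1^2$, Theorem 3 yields convergence in probability along any sequence of designs.

Next,
$$\lambda_{\min}(\hat R)\|\hat{\mathbf c}\|^2\le\hat{\mathbf c}'\hat R\hat{\mathbf c}\le\mathbf e_1'\hat R\mathbf e_1\le\|\mathbf z\|^2/n .$$
By the inequalities of Jensen and Rosenthal, $E(\|\mathbf z\|^2/n)^{q_1/2}\le\sup_tE|z_t|^{q_1}<\infty$. Theorem 1 and Hölder's inequality now bound every moment of $\|\hat{\mathbf c}\|$ of order below $q_1$. This gives the required uniform integrability. □

**Remark 5.** If $z_t$ has the AR$(\infty)$ representation assumed in Section 3 of CIY, their (3.6) shows that $\mathbf a(k)$, padded with zeros, converges to the AR$(\infty)$ coefficient vector. With $k_n\to\infty$, Theorem 4 therefore extends their Theorem 3 to arbitrary designs and to the range (2.10).

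### 3.2 Trends selected from the data

Since (2.4) is an exponential bound, it also covers regressors chosen after the data are seen. Suppose that $\mathbf y=\boldsymbol\mu+\mathbf z$ with a nonrandom trend $\boldsymbol\mu$. Let $\mathbf X_1,\dots,\mathbf X_G$ be nonrandom candidate designs, none of which needs to contain $\boldsymbol\mu$ in its column space. Let $\hat R_j(k)$ be the matrix (1.2) formed from the residuals of $\mathbf y$ on $\mathbf X_j$.

**Theorem 5.** *Assume* (B1), (B2) *and $\|\boldsymbol\mu\|\le n^K$. There are positive constants $c_0,C_0$, depending only on $K,\alpha,\delta$, such that the following holds. If every $\mathbf X_j$ has rank at most $r\le n/2$, $1\le k\le c_0n$ and $0<q\le n/(2C_0k)$, then*
$$E\max_{1\le j\le G}\lambda_{\min}^{-q}(\hat R_j(k))\le2\exp\Big(qC_0\Big[1+\frac{k(r+\log n+\log G)}n\Big]\Big).$$

*Proof.* The vector $\mathbf y$ satisfies (B1) and (B2) with $K+1$ in place of $K$. Apply (2.4) to $\mathbf y$ and each $\mathbf X_j$, with $h+\log G$ in place of $h$. Take the union bound, and integrate as in the proof of (2.5). □

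For example, fit a piecewise linear trend with $\nu_n$ break points, located by any rule. Then $r\le2(\nu_n+1)$ and $G\le n^{\nu_n}$. Under the assumptions of Theorem 5, (1.3) holds for all $q$ if $k_n(\nu_n+1)\log n=O(n)$.

## APPENDIX

**Proof of Lemma 2.** The matrices $\Gamma_j$ perform complex demodulation (Bingham, Godfrey and Tukey, 1967), followed by subsampling. The division into good and bad frequencies in Step 2, and the counting of zeros in Step 3, are adapted from Kovrijkine's (2001) approach to the Logvinenko–Sereda theorem.

Note that $N\ge100$, $N\ge n/(8\ell)$ and $g\le42D\le N$. Extend all vectors by zero to sequences on $\mathbb Z$, and write $\mathcal F\boldsymbol\eta(\theta)=\sum_t\eta_te^{-it\theta}$.

*Step 1: construction of $\Gamma_j$.* Define the entire function
$$\chi(w)=\sqrt{N/(2\pi)}\int_{-\pi}^{\pi}e^{-N(w-x)^2/2}\,dx .$$
On the real line, $0\le\chi\le1$. Moreover $\chi\ge1/3$ on $[-\pi,\pi]$, and $\chi(\pm2\pi)\le e^{-\pi^2N/2}$. For real $x$ and $y$, we have $|\chi(x+iy)|\le e^{Ny^2/2}\chi(x)$.

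Let $f$ be holomorphic near the rectangle $\{|\operatorname{Re}w|\le2\pi,\ |\operatorname{Im}w|\le1\}$, and let $\|f\|_\infty$ be its maximum modulus on the rectangle. Put
$$\kappa_f(\tau)=\frac1{2\pi}\int_{-2\pi}^{2\pi}\chi(w)f(w)e^{i\tau w}\,dw .$$
For real $\tau$ with $|\tau|\ge N$, move the path to the edge $\operatorname{Im}w=\operatorname{sign}\tau$, including the two vertical segments. This gives
$$|\kappa_f(\tau)|\le\frac{\|f\|_\infty}{2\pi}\Big\{4\pi e^{N/2-|\tau|}+\frac{2e^{(1-\pi^2)N/2}}{|\tau|}\Big\}\le\frac{4\|f\|_\infty e^{-N/4}}{|\tau|}.\tag{A.1}$$

Let $\omega_j=2\pi j/k$ for $1\le j\le k$, and $t_s=k+(N+s)\ell$ for $1\le s\le N$. Define $G_{j,f}:\ell^2(\mathbb Z)\to\mathbb C^N$ by
$$\begin{aligned}(G_{j,f}\boldsymbol\eta)_s&=\frac1{2\pi\sqrt\ell}\int_{-2\pi}^{2\pi}\chi(w)f(w)e^{it_sw/\ell}\,\mathcal F\boldsymbol\eta(\omega_j+w/\ell)\,dw\\&=\ell^{-1/2}\sum_t\kappa_f\Big(\frac{t_s-t}\ell\Big)e^{-it\omega_j}\eta_t .\end{aligned}\tag{A.2}$$
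Let $W_j=[\omega_j-2\pi/\ell,\ \omega_j+2\pi/\ell]$, an interval of length at most $2\pi$. Bessel's inequality on each half of $[-2\pi,2\pi]$ yields
$$\|G_{j,f}\boldsymbol\eta\|^2\le\frac{\|f\|_\infty^2}\pi\int_{W_j}|\mathcal F\boldsymbol\eta|^2\le2\|f\|_\infty^2\|\boldsymbol\eta\|^2.\tag{A.3}$$

If $t\notin[k,n]$, then $|t_s-t|>N\ell$, because $k+3N\ell\le n$. By (A.1), the corresponding columns of $G_{j,f}$ have total squared Hilbert–Schmidt norm at most
$$32N\ell\|f\|_\infty^2e^{-N/2}\sum_{l>N\ell}l^{-2}\le32\|f\|_\infty^2e^{-N/2}.$$
Hence
$$\|G_{j,f}\boldsymbol\eta\|\le6\|f\|_\infty e^{-N/4}\|\boldsymbol\eta\|\quad\text{if }\boldsymbol\eta\text{ vanishes on }[k,n].\tag{A.4}$$

Let $\Gamma_j$ consist of columns $1,\dots,n$ of $G_{j,1}$, the operator with $f\equiv1$. By (A.3), $\|\Gamma_j\|\le\sqrt2$. By Parseval's identity,
$$\|G_{j,1}^*\mathbf a\|^2=\frac1{2\pi}\int_{-2\pi}^{2\pi}\chi^2(w)\Big|\sum_sa_se^{-isw}\Big|^2dw\ge\|\mathbf a\|^2/9 .$$
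By (A.4), therefore, $\|\Gamma_j^*\mathbf a\|\ge(1/3-6e^{-N/4})\|\mathbf a\|\ge\|\mathbf a\|/4$. So $\Gamma_j$ is regular.

*Step 2: good frequencies.* Fix $\boldsymbol\xi$ and a unit vector $\mathbf v=(v_0,\dots,v_{k-1})'$ that attains $s_k(\boldsymbol\xi)$. Put
$$V_j(w)=\mathcal F\mathbf v(\omega_j+w/\ell),\qquad B_j=\max_{|w|\le42}|V_j(w)|>0 .$$
The discrete Parseval identity gives $k^{-1}\sum_j|V_j(0)|^2=1$. For the derivatives, it gives $k^{-1}\sum_j|V_j^{(l)}(0)|^2\le D^{2l}$ for all $l\ge1$. By Taylor's formula and Minkowski's inequality,
$$\Big(k^{-1}\sum_jB_j^2\Big)^{1/2}\le\sum_{l\ge0}\frac{(42D)^l}{l!}=e^{42D}.$$
Call $j$ *good* if $B_j\le2e^{42D}|V_j(0)|$. The other indices contribute at most $1/4$ to $k^{-1}\sum_j|V_j(0)|^2$. Thus
$$k^{-1}\sum_{j\text{ good}}|V_j(0)|^2\ge3/4.\tag{A.5}$$

*Step 3: a short filter at a good frequency.* Fix a good $j$, so that $B_j/|V_j(0)|\le e^{43D}$. Let $w_1,\dots,w_\nu$ be the zeros of $V_j$ in $|w|\le14$, counted with multiplicity. Jensen's formula on $|w|\le42$ gives $3^\nu\le e^{43D}$. Hence $\nu\le40D$ and $\nu+1\le g$.

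The function $U(w)=V_j(w)/\prod_l(w-w_l)$ is entire and has no zeros in $|w|\le14$. By the maximum principle, $|U|\le B_j$ on $|w|\le42$. Also $|U(0)|\ge14^{-\nu}|V_j(0)|$. Harnack's inequality, applied to the nonnegative harmonic function $\log(B_j/|U|)$ on $|w|<14$, gives
$$\log\{B_j/|U(w)|\}\le3(43D+\nu\log14),\qquad|w|\le7.\tag{A.6}$$

Define
$$\phi(\zeta)=\prod_{l=1}^\nu(\zeta-e^{-iw_l}),\qquad f(w)=\frac{\phi(e^{-iw})}{V_j(w)}=\frac1{U(w)}\prod_{l=1}^\nu\frac{e^{-iw}-e^{-iw_l}}{w-w_l},$$
with empty products equal to one. The function $f$ is holomorphic on $|w|<14$. On $|w|\le7$, each quotient in the last product has modulus at most $e^{14}$. This disc contains the rectangle of Step 1. By (A.6) and $B_j\ge|V_j(0)|$, there is an absolute constant $C_3$ such that
$$\|f\|_\infty\le e^{C_3D}/|V_j(0)|.\tag{A.7}$$

Let $\boldsymbol\phi\in\mathbb C^g$ be the coefficient vector of $\phi$. Since $\phi$ is monic, $\|\boldsymbol\phi\|\ge1$. Let $\boldsymbol\eta=\mathbf v*\boldsymbol\xi$ be the full convolution, so that $\mathcal F\boldsymbol\eta=\mathcal F\mathbf v\,\mathcal F\boldsymbol\xi$ and $\|\boldsymbol\eta\|\le\sqrt k\|\boldsymbol\xi\|$. Because $t_{s-l}=t_s-l\ell$ and $\phi(e^{-iw})=f(w)V_j(w)$, formula (A.2) gives the exact identity
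$$\sum_{l=0}^{g-1}\phi_l\,(\Gamma_j\boldsymbol\xi)_{s-l}=(G_{j,f}\boldsymbol\eta)_s,\qquad g\le s\le N .$$
Consequently $\sqrt N\,s_g(\Gamma_j\boldsymbol\xi)\le\|G_{j,f}\boldsymbol\eta\|$.

Let $\boldsymbol\eta^\circ$ be the restriction of $\boldsymbol\eta$ to $[k,n]$, so that $\|\boldsymbol\eta^\circ\|^2=ns_k^2(\boldsymbol\xi)$. Apply (A.3) to $\boldsymbol\eta^\circ$ and (A.4) to $\boldsymbol\eta-\boldsymbol\eta^\circ$. With (A.7), we obtain
$$|V_j(0)|\sqrt N\,s_g(\Gamma_j\boldsymbol\xi)\le e^{C_3D}\Big\{\Big(\frac1\pi\int_{W_j}|\mathcal F\boldsymbol\eta^\circ|^2\Big)^{1/2}+6\sqrt k\,e^{-N/4}\|\boldsymbol\xi\|\Big\}.\tag{A.8}$$

*Step 4: summation.* Modulo $2\pi$, almost every frequency lies in at most $2D+1\le3D$ of the intervals $W_j$. Therefore
$$\frac1{\pi k}\sum_j\int_{W_j}|\mathcal F\boldsymbol\eta^\circ|^2\le\frac6\ell\|\boldsymbol\eta^\circ\|^2\le48Ns_k^2(\boldsymbol\xi).$$
Apply the norm $\{k^{-1}\sum_{j\text{ good}}(\cdot)^2\}^{1/2}$ to both sides of (A.8). By (A.5) and Minkowski's inequality,
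$$\min_js_g(\Gamma_j\boldsymbol\xi)\le8e^{C_3D}\big\{s_k(\boldsymbol\xi)+\sqrt k\,e^{-N/4}\|\boldsymbol\xi\|\big\}.$$
Since $D\ge1$, this is (2.3) with $C_1=C_3+\log8$. □

**Proof of Proposition 1.** (a) We use Corollary 1.4 of Rudelson and Vershynin (2015). It states that if a finite-dimensional vector $\boldsymbol\varepsilon$ has independent coordinates with $\sup_xP(|\varepsilon_s-x|\le t)\le p$, then
$$P\big(\|P_F(\boldsymbol\varepsilon-\mathbf a)\|\le t\sqrt m\big)\le(Cp)^m$$
for every $m$-dimensional subspace $F$ and every $\mathbf a$, where $C$ is absolute.

By compactness of the unit sphere, finitely many of the $\mathbf b_s$ form a matrix $B$ with $BB'\succeq(c/2)I$. Let $\boldsymbol\varepsilon$ collect the corresponding innovations, and condition on all the others. As $B$ is onto, $\mathbf z-\mathbf a=B(\boldsymbol\varepsilon-\mathbf a_1)$ for a conditionally constant vector $\mathbf a_1$.

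The matrix $P_VB$ has rank $m$, and its nonzero singular values are at least $\sqrt{c/2}$. With $F$ its row space,
$$\|P_V(\mathbf z-\mathbf a)\|\ge\sqrt{c/2}\,\|P_F(\boldsymbol\varepsilon-\mathbf a_1)\| .$$
The quoted inequality with $t=u\sqrt{2/c}$ gives (B1) with $\alpha=\alpha_0$.

(b) Condition (C1) concerns linear combinations $f,f_1,\dots,f_j$ of $z_1,\dots,z_n$ with unit coefficient vectors. Let $\eta$ be the mean squared error of the best linear predictor of $f$ from $f_1,\dots,f_j$. The condition requires constants $M_0,\alpha_0>0$ such that, when $\eta>0$, the conditional probability given $f_1,\dots,f_j$ that $f/\sqrt\eta$ lies in a given interval of length $t$ is at most $M_0t^{\alpha_0}$. CIY state this for small $t$, and it extends to all $t$ on enlarging $M_0$. The unconditional version follows by taking $j=1$ and $f_1$ uncorrelated with $f$.

Choose an orthonormal basis $\mathbf o_1,\dots,\mathbf o_m$ of $V$ that diagonalizes the quadratic form $R(n)$ on $V$. The variables $\mathbf o_l'\mathbf z$ are uncorrelated, and their variances are bounded away from zero. So there is a constant $K_1$ such that $P(|\mathbf o_l'(\mathbf z-\mathbf a)|\le t)\le(K_1t)^{\alpha_0}$, conditionally on any collection of the other variables.

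If $\|P_V(\mathbf z-\mathbf a)\|\le u\sqrt m$, then $|\mathbf o_l'(\mathbf z-\mathbf a)|\le\sqrt2u$ for at least $m/2$ indices $l$. A union bound over sets of indices and successive conditioning bound the probability by
$$2^m\min\{1,\sqrt2K_1u\}^{\alpha_0m/2}.$$
This is (B1) with $\alpha=\alpha_0/2$ and a suitable $K$. □

## REFERENCES

R. J. Bhansali and F. Papangelou (1991). Convergence of moments of least squares estimators for the coefficients of an autoregressive process of unknown order. *Ann. Statist.* **19** 1155–1162.

C. Bingham, M. D. Godfrey and J. W. Tukey (1967). Modern techniques of power spectrum estimation. *IEEE Trans. Audio Electroacoust.* **15** 56–66.

N. H. Chan and C.-K. Ing (2011). Uniform moment bounds of Fisher's information with applications to time series. *Ann. Statist.* **39** 1526–1550.

T.-C. F. Cheng, C.-K. Ing and S.-H. Yu (2015). Inverse moment bounds for sample autocovariance matrices based on detrended time series and their applications. *Linear Algebra Appl.* **473** 180–201.

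B. Djehiche, O. Mazhar and C. R. Rojas (2021). Finite impulse response models: a non-asymptotic analysis of the least squares estimator. *Bernoulli* **27** 976–1000.

D. F. Findley and C. Z. Wei (2002). AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and related models. *J. Multivariate Anal.* **83** 415–450.

W. A. Fuller and D. P. Hasza (1981). Properties of predictors for autoregressive time series. *J. Amer. Statist. Assoc.* **76** 155–161.

F. Godet (2007). Prediction of long memory processes on same-realisation. arXiv:0712.1922.

H.-H. Huang, C.-K. Ing and S.-H. Yu (2023). Negative moment bounds for sample autocovariance matrices of stationary processes driven by conditional heteroscedastic errors and their applications. arXiv:2301.07476.

C.-K. Ing and C.-Z. Wei (2003). On same-realization prediction in an infinite-order autoregressive process. *J. Multivariate Anal.* **85** 130–155.

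O. Kovrijkine (2001). Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.* **129** 3037–3047.

M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Berlin: Springer.

A. Onatski and V. Kargin (2024). The smallest singular value of large random rectangular Toeplitz and circulant matrices. arXiv:2412.17091.

M. Rudelson and R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* **2015** 9594–9617.

J. A. Tropp (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*, 173–202. Cham: Springer.
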